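\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gsd}{\operatorname{gsd}}
\newcommand{\egsd}{\operatorname{egsd}}

\title{Consistency of the Empirical GSD-Front\\ via Sign Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A benchmark suite is only a sample of data sets, so conclusions drawn from it should become correct as it grows. For multicriteria comparisons by generalized stochastic dominance (GSD), Jansen et al.\ (2024) give such a guarantee: under a VC condition, the $\varepsilon$-empirical GSD-front almost surely equals the true front from some sample size on. Their argument rests on Vapnik's uniform convergence inequality. We give a short, self-contained proof that bypasses uniform convergence. It has three steps: (1) Dominance itself allows random signs to be inserted into the comparison statistic, with no second sample. (2) Counting level sets bounds the signed statistic. (3) The resulting error probabilities are summable. The proof covers all tolerances $\varepsilon$ of the original theorem, and smaller ones down to order $\sqrt{\log s/s}$ for $s$ data sets. Like the original argument, it uses bounded utilities defined on the whole range of the quality metric. The printed definition of the estimator differs in both respects, and we show that either difference makes the theorem false.
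\end{abstract}

\section{Introduction}

Suppose that classifiers $C\in\mathcal C$ are scored on data sets $D\in\mathcal D$ by a \textit{multidimensional quality metric} $\Phi:\mathcal C\times\mathcal D\to[0,1]^n$. \textit{Generalized stochastic dominance (GSD)} ranks one classifier above another if its expected utility is no smaller for any utility that respects the scales of the $n$ components \cite{jmlr,uai}. The classifiers that no competitor strictly dominates form the \textit{GSD-front}. Jansen, Schollmeyer, Rodemann, Blocher and Augustin introduced this set, and their main theorem \cite[Theorem~1]{front} says that it can be estimated consistently. A proof has to exclude two kinds of error:

\textbf{A dominance is reported but does not hold:} Here a single utility witnesses the failure of dominance, and the law of large numbers eventually reveals it.

\textbf{A dominance holds but is not reported:} Here the utility that seems to contradict dominance may change with the sample. This is the difficult case.

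In \cite{front}, the second error is excluded by showing that, for each classifier, all empirical expected utilities are simultaneously close to the true ones. Less is needed, and the dominance hypothesis supplies it directly. Suppose that $C'$ dominates $C$, and add up the observed utility advantages of $C$ over $C'$ on a random half of the suite. On the other half, let the two classifiers exchange their results. The exchanged terms have nonnegative mean, so including them can only raise the conditional expectation of the sum. The completed sum has independent random signs, and a counting argument shows that it is small.

\subsection{Our contribution}

\textbf{A direct proof:} We replace the uniform convergence theorem by the observation just described, which is the single line~\eqref{flip} below. The argument needs no ghost sample, no centering, no quoted concentration inequality, and no separate approximation for each classifier. From probability theory it uses only Fubini's theorem, the inequalities of Jensen and Markov, the Borel--Cantelli lemma, and the ordinary strong law of large numbers. The whole proof, including the combinatorics, is in Appendices~\ref{background} and~\ref{proofs}.

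\textbf{A stronger conclusion:} We obtain an explicit finite-sample bound (Proposition~\ref{tail}), allow smaller tolerances, and recover the entire GSD-relation (Theorem~\ref{main}).

\textbf{The precise statement:} The statistic analyzed in the proof in \cite{front} is not quite the one defined in its main text. We prove the theorem for the former and show that it fails for the latter (Remark~\ref{reading} and Appendix~\ref{further}). These examples play no role in the proof.

\subsection{Related work}

\textit{Preference systems} come from \cite{jsa}. GSD is applied to classifiers in \cite{jmlr} and to general random variables in \cite{uai}, where a footnote already proposes the VC condition on level sets. The closest work is \cite[Appendix~B.1]{front}, the only earlier proof of the theorem that we know. We keep its use of the strong law for the first kind of error and of Borel--Cantelli for the second. The \textit{uniform convergence} inequality it quotes \cite[Theorem~5.1]{vapnik} descends from \cite{vc}, whose proof compares the sample with an independent ghost sample. The streamlined textbook route (e.g., \cite{dl}) combines the ghost sample with random signs, a counting bound and the bounded differences inequality.

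Our tools are classical. The \textit{counting lemma} is a weak form of the result of \cite{vc,sauer,shelah}, with its usual inductive proof. The passage to level sets follows \cite{vapnik}, and bounding a maximum by a sum of exponentials is standard \cite{dl}. \textit{Random splitting} followed by a conditional Jensen inequality is a known device for symmetrizing and decoupling centered variables (see, e.g., \cite{pg,vershynin}). What we add is that GSD is exactly the one-sided condition under which this device applies to the uncentered comparison statistic.

\section{Decision-theoretic preliminaries}

We recall two notions, with utilities scaled to the unit interval as in \cite{jmlr}.

\begin{definition}
A \textbf{preference system} $\mathcal A=[A,R_1,R_2]$ consists of a non-empty set $A$, a preorder $R_1$ on $A$, and a preorder $R_2$ on $R_1$. A \textbf{representation} of $\mathcal A$ is a function $u:A\to[0,1]$ such that
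\begin{itemize}
\item[i)] $(a,b)\in R_1$ implies $u(a)\ge u(b)$, and
\item[ii)] $((a,b),(c,d))\in R_2$ implies $u(a)-u(b)\ge u(c)-u(d)$,
\end{itemize}
where in each case equality holds exactly if the relation also holds in reverse. We write $\mathcal U_{\mathcal A}$ for the set of representations.
\end{definition}

\begin{definition}
Let $(\Omega,\mathcal S,\pi)$ be a probability space, and let $X,Y:\Omega\to A$ be such that $u(X)$ and $u(Y)$ are measurable for all $u\in\mathcal U_{\mathcal A}$. Then $X$ \textbf{GSD-dominates} $Y$ if $\E u(X)\ge\E u(Y)$ for all $u\in\mathcal U_{\mathcal A}$.
\end{definition}

\section{GSD-front estimation}

Let $\mathcal C$ be finite, and let the first $z$ components of $\Phi$ be cardinal and the others ordinal, where $0\le z\le n$. Following \cite{front}, equip the range $A:=\Phi(\mathcal C\times\mathcal D)$ with the preference system $\mathcal P_\Phi=[A,R_1^*,R_2^*]$. Here $R_1^*$ is the componentwise order $\ge$, and two of its pairs satisfy $((x,y),(x',y'))\in R_2^*$ if and only if
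\[
x_j-y_j\ge x'_j-y'_j\ \text{ for } j\le z,
\qquad
x_j\ge x'_j\ge y'_j\ge y_j\ \text{ for } j>z .
\]
The set $\mathcal U:=\mathcal U_{\mathcal P_\Phi}$ is non-empty, as it contains the coordinate mean $x\mapsto\frac1n\sum_jx_j$.

Let $T$ be a random data set such that $u(\Phi(C,T))$ is measurable for all $u\in\mathcal U$ and $C\in\mathcal C$. Write $C'\succsim C$ if $\Phi(C',T)$ GSD-dominates $\Phi(C,T)$, and write $C'\succ C$ if in addition $C\succsim C'$ fails. Given i.i.d.\ copies $T_1,T_2,\dots$ of $T$, the comparison statistic is
\begin{equation}\label{stat}
d_s(C',C):=\inf_{u\in\mathcal U}\ \frac1s\sum_{i=1}^s\bigl(u(\Phi(C',T_i))-u(\Phi(C,T_i))\bigr).
\end{equation}
As in \cite[Appendix~B.1]{front}, the infima that occur are assumed to be measurable functions of the sample. For us these are \eqref{stat} and its versions in which the two classifiers exchange their results on some of the data sets.

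\begin{definition}[\cite{front}]\label{fronts}
The \textbf{GSD-front} and, for $\varepsilon\in[0,1]$, the \textbf{$\varepsilon$-empirical GSD-front} are
\begin{align*}
\gsd(\mathcal C)&:=\{C\in\mathcal C:\text{ no } C'\in\mathcal C\text{ has } C'\succ C\},\\
\egsd_s^\varepsilon(\mathcal C)&:=\{C\in\mathcal C:\text{ no } C'\in\mathcal C\text{ has both } d_s(C',C)\ge-\varepsilon\text{ and } d_s(C,C')<0\}.
\end{align*}
\end{definition}

\begin{remark}\label{reading}
The proof in \cite{front} applies an inequality for $[0,1]$-valued functions to the representations of $\mathcal P_\Phi$, so it concerns the statistic \eqref{stat}. The main text of \cite{front} differs in two ways. It allows representations of arbitrary scale, and it takes the infimum over representations of the restriction $\mathcal W$ of $\mathcal P_\Phi$ to the observed quality vectors. Either change makes the theorem false (see~\ref{scale} and~\ref{restricted}). The second change has no effect if all metrics are ordinal, or once every point of $A$ has been observed (see~\ref{agree}).
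\end{remark}

Let $\mathcal I_\Phi$ be the family of level sets $\{a\in A:u(a)\ge c\}$ with $u\in\mathcal U$ and $c\in[0,1]$, and let $h$ be its VC-dimension (see Appendix~\ref{background}). Our first result bounds the probability of missing a true dominance. The second is the consistency theorem. They are proved in~\ref{prooftail} and~\ref{proofmain}.

\begin{proposition}\label{tail}
If $h<\infty$ and $C'\succsim C$, then for all $s\ge1$ and $\varepsilon>0$,
\[
\pi\bigl(d_s(C',C)<-\varepsilon\bigr)\le(2s+1)^h\,e^{-s\varepsilon^2/8}.
\]
\end{proposition}

\begin{theorem}\label{main}
Let $h<\infty$, and let $\varepsilon:\mathbb N\to[0,1]$ tend to $0$ with
\begin{equation}\label{rate}
\varepsilon(s)^2\ge 8(h+2)\,\frac{\log s}{s}\qquad\text{for all large } s.
\end{equation}
Then, almost surely, the following holds for all sufficiently large $s$:
\begin{itemize}
\item[i)] For all $C,C'\in\mathcal C$, we have $d_s(C',C)\ge-\varepsilon(s)$ if and only if $C'\succsim C$.
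\item[ii)] If $\succsim$ is antisymmetric, then $\egsd_s^{\varepsilon(s)}(\mathcal C)=\gsd(\mathcal C)$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~1 of \cite{front} concerns tolerances that tend to $0$ no faster than $\Theta(s^{-1/4})$. All of these satisfy \eqref{rate}, whatever the value of $h$. Its conclusion, almost sure convergence of the fronts in the trivial metric, is statement ii).
\end{remark}

\section{Concluding remarks}

\textbf{Summary:} Consistency of the empirical GSD-front needs only a one-sided bound for those pairs of classifiers where dominance holds. For such pairs, dominance provides the symmetrization step, and counting level sets does the rest.

\textbf{Limitations and future research:} 1.) \textit{Utilities on the sample:} The statistic based on $\mathcal W$ is attractive because it can be computed by a finite linear program. It would be useful to characterize the distributions for which it gives a consistent estimator when some metrics are cardinal. 2.) \textit{Testing:} We have treated estimation only and make no claim about the permutation tests of \cite{front}.

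\appendix

\section{Mathematical background}\label{background}

A family of sets \textit{shatters} a set $B$ if every subset of $B$ is the intersection of $B$ with a member of the family. The \textit{VC-dimension} of the family is the supremum of the sizes of the finite sets it shatters.

\begin{lemma}[\cite{vc,sauer,shelah}]\label{count}
A family $\mathcal V$ of subsets of an $m$-element set that has VC-dimension at most $h$ has at most $(m+1)^h$ members.
\end{lemma}

\noindent\textbf{Proof.} We use induction on $m$. Two distinct members shatter any point at which they differ, so $|\mathcal V|\le1$ if $m=0$ or $h=0$. Otherwise fix a point $a$ and put
\[
\mathcal V':=\{S\setminus\{a\}:S\in\mathcal V\},\qquad
\mathcal V'':=\{S\in\mathcal V:a\notin S,\ S\cup\{a\}\in\mathcal V\}.
\]
Both are families on the other $m-1$ points. The first has dimension at most $h$. The second has dimension at most $h-1$, since $\mathcal V$ shatters $B\cup\{a\}$ whenever $\mathcal V''$ shatters $B$. Hence $|\mathcal V|=|\mathcal V'|+|\mathcal V''|\le m^h+m^{h-1}\le(m+1)^h$. \hfill$\square$

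\section{Proofs}\label{proofs}

\subsection{Proof of Proposition~\ref{tail}}\label{prooftail}

For $u\in\mathcal U$ and $\sigma\in\{-1,1\}^s$, put
\[
g_i(u):=u(\Phi(C,T_i))-u(\Phi(C',T_i)),\qquad
F_\sigma:=\sup_{u\in\mathcal U}\sum_{i=1}^s\sigma_i\,g_i(u).
\]
We have to bound the upper tail of $F:=F_{(1,\dots,1)}=-s\,d_s(C',C)$. Fix $\lambda>0$.

\textbf{Step 1: Dominance inserts the signs.} Let $\E^\sigma$ integrate out the $T_i$ with $\sigma_i=-1$ and leave the others fixed. Since $C'\succsim C$, we have $\E g_i(u)\le0$. Thus, for every $u\in\mathcal U$ and every value of the sample,
\begin{equation}\label{flip}
\frac12\sum_i g_i(u)
=2^{-s}\sum_\sigma\ \sum_{i:\,\sigma_i=1}g_i(u)
\le2^{-s}\sum_\sigma\E^\sigma\sum_i\sigma_i\,g_i(u)
\le2^{-s}\sum_\sigma\E^\sigma F_\sigma .
\end{equation}
The right-hand side does not depend on $u$, so it bounds $F/2$. It is an average, so Jensen's inequality and Fubini's theorem give
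\begin{equation}\label{jensen}
\E\,e^{\lambda F/2}\le\E\Bigl(2^{-s}\sum_\sigma e^{\lambda F_\sigma}\Bigr).
\end{equation}

\textbf{Step 2: Counting bounds the signed sums.} Fix the sample, and let $V\subseteq\{-1,0,1\}^s$ consist of the vectors
\[
v(S):=\bigl(\mathbf 1_S(\Phi(C,T_i))-\mathbf 1_S(\Phi(C',T_i))\bigr)_{i\le s},\qquad S\in\mathcal I_\Phi .
\]
Each $v(S)$ is determined by the intersection of $S$ with one fixed set of at most $2s$ points, so $|V|\le(2s+1)^h$ by Lemma~\ref{count}. Since $u(a)=\int_0^1\mathbf 1_{\{u\ge c\}}(a)\,dc$, the vector $(g_i(u))_{i\le s}$ is a convex combination of members of $V$. Therefore $F_\sigma\le\max_{v\in V}\sum_i\sigma_iv_i$. Bounding the maximum of the exponentials by their sum, and using $\cosh t\le e^{t^2/2}$, we get
\begin{equation}\label{mgf}
2^{-s}\sum_\sigma e^{\lambda F_\sigma}
\le\sum_{v\in V}\prod_{i=1}^s\cosh(\lambda v_i)
\le(2s+1)^h\,e^{s\lambda^2/2}.
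\end{equation}

By \eqref{jensen}, \eqref{mgf} and Markov's inequality, $\pi(F>s\varepsilon)\le(2s+1)^h\,e^{s\lambda^2/2-s\lambda\varepsilon/2}$. Now take $\lambda=\varepsilon/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}

i) As $\mathcal C$ is finite, it suffices to treat one pair. Suppose that $C'\succsim C$. By Proposition~\ref{tail} and \eqref{rate}, the event $d_s(C',C)<-\varepsilon(s)$ has probability at most $(2s+1)^hs^{-h-2}\le3^hs^{-2}$ for large $s$. By Borel--Cantelli, it almost surely occurs only finitely often.

Suppose instead that $C'\succsim C$ fails. Then, for some $u\in\mathcal U$, the summands in \eqref{stat} have negative mean. By the strong law for this one $u$, we have $\limsup_s d_s(C',C)<0$ almost surely. Since $\varepsilon(s)\to0$, eventually $d_s(C',C)<-\varepsilon(s)$.

ii) Take any $s$ for which i) holds. If $C'\succ C$, then i) gives $d_s(C',C)\ge-\varepsilon(s)$ and $d_s(C,C')<-\varepsilon(s)\le0$. Conversely, suppose that $d_s(C',C)\ge-\varepsilon(s)$ and $d_s(C,C')<0$. The first inequality gives $C'\succsim C$, and the second gives $C'\ne C$ because $d_s(C,C)=0$. By antisymmetry, $C'\succ C$. So the two fronts in Definition~\ref{fronts} exclude the same classifiers. \hfill$\square$

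\section{Further results on the choice of statistic}\label{further}

This appendix justifies Remark~\ref{reading}. Let $Z_s:=\{\Phi(C,T_i):C\in\mathcal C,\ i\le s\}$, and let $\mathcal W$ be the restriction of $\mathcal P_\Phi$ to $Z_s$. Write $d_s^{\mathcal W}$ for \eqref{stat} with $\mathcal U_{\mathcal W}$ in place of $\mathcal U$. In both examples $\mathcal C=\{C,C'\}$, and we have $C'\succ C$ and $h<\infty$ whether or not representations are scaled to $[0,1]$. Thus the hypotheses of the theorem hold and the true front is $\{C'\}$.

\subsection{Representations of arbitrary scale}\label{scale}

Let $n=1$ and $z=0$, and let there be two equally likely data sets. On the first, $C$ scores $\frac12$ and $C'$ scores $0$. On the second, $C$ scores $0$ and $C'$ scores $1$. The representations are the strictly increasing functions on $\{0,\frac12,1\}$, so $C'\succ C$ and $h=1$.

Let $p_s$ be the share of the first data set in the sample. A simple random walk is almost surely positive infinitely often, so $p_s>\frac12$ infinitely often. For such $s$, the utility with values $0,t,1$ gives the average in \eqref{stat} the value $1-p_s-tp_s$, which is negative for $t$ close to $1$. If all positive multiples of this utility are admitted, the infimum is $-\infty$. Then $C$ lies in the empirical front infinitely often, for every choice of tolerances. With $[0,1]$-valued utilities, the same example shows that $\varepsilon\equiv0$ fails, so some lower bound on the tolerance is necessary.

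\subsection{Representations of the observed subsystem}\label{restricted}

Let $n=z=2$. For $t\in[0,\frac12]$, put $a_t:=(t,\frac12-t)$ and $b_t:=a_t+(\frac12,\frac12)$. Let $T$ be uniform on $\mathcal D:=[0,\frac12]^2\times\{0,1\}$. On the data set $(t,t',j)$, let $C$ score $a_t$, and let $C'$ score $a_{t'}$ if $j=0$ and $b_{t'}$ if $j=1$.

The strict pairs of $R_1^*$ are exactly the pairs $(b_t,a_{t'})$. All their difference vectors have coordinate sum $1$. Hence two of them are $R_2^*$-comparable exactly if they have the same value of $t-t'$, and then they are indifferent. For any real-valued representation $u$ of $\mathcal P_\Phi$, the number $u(b_t)-u(a_{t'})$ is therefore positive and depends only on $t-t'$. In particular, $u(b_t)=u(a_t)+\beta$ for a constant $\beta>0$. So $C'$ beats $C$ by $\beta/2$ in expected utility, and $C'\succ C$. Moreover, $f(t):=u(a_t)$ satisfies $|f(t)-f(t')|<\beta$ and $f(t)+f(t')=2f(\frac{t+t'}2)$. Bounded solutions of this equation on an interval are affine. Thus $u$ is the restriction of an affine function on the plane, its level sets are cut out by half-planes, and $h\le3$.

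In the sample, however, the $2s$ parameters $t,t'$ are almost surely distinct and have distinct differences. No two different strict pairs of $\mathcal W$ are then $R_2^*$-comparable. Consequently, every function $Z_s\to[0,1]$ that is larger at each $b$-point than at each $a$-point represents $\mathcal W$. Assign $1$ to the $b$-points, $\frac34$ to the results of $C$, and $0$ to the remaining results of $C'$. If $q_s$ is the share of sampled data sets with $j=1$, this gives
\[
d_s^{\mathcal W}(C',C)\le q_s-\tfrac34\longrightarrow-\tfrac14\qquad\text{almost surely.}
\]
So for every $\varepsilon(s)\to0$, the front built from $d_s^{\mathcal W}$ contains $C$ for all large $s$.

\subsection{Cases in which the two statistics agree}\label{agree}

Restricting a member of $\mathcal U$ to $Z_s$ gives a member of $\mathcal U_{\mathcal W}$. Hence $d_s^{\mathcal W}\le d_s$, with equality if $Z_s=A$.

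Equality also holds if $z=0$. In this case the representations are just the strictly isotone functions into $[0,1]$. Any $w\in\mathcal U_{\mathcal W}$ has the isotone extension
\[
\bar w(a):=\max\bigl(\{0\}\cup\{w(x):x\in Z_s,\ x\le a\}\bigr),\qquad a\in A .
\]
For $0<\eta<1$, the function $a\mapsto(1-\eta)\bar w(a)+\frac\eta n\sum_ja_j$ belongs to $\mathcal U$, and it tends to $w$ on $Z_s$ as $\eta\to0$. So $d_s^{\mathcal W}=d_s$, and Theorem~\ref{main} applies to either statistic.

\begin{thebibliography}{99}

\bibitem{pg} V.~H. de la Pe\~na and E.~Gin\'e. \textit{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{dl} L.~Devroye and G.~Lugosi. \textit{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{jmlr} C.~Jansen, M.~Nalenz, G.~Schollmeyer and T.~Augustin. Statistical comparisons of classifiers by generalized stochastic dominance. \textit{Journal of Machine Learning Research} 24, 2023. arXiv:2209.01857.

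\bibitem{jsa} C.~Jansen, G.~Schollmeyer and T.~Augustin. Concepts for decision making under severe uncertainty with partial ordinal and partial cardinal preferences. \textit{International Journal of Approximate Reasoning} 98:112--131, 2018.

\bibitem{uai} C.~Jansen, G.~Schollmeyer, H.~Blocher, J.~Rodemann and T.~Augustin. Robust statistical comparison of random variables with locally varying scale of measurement. \textit{Uncertainty in Artificial Intelligence}, 2023. arXiv:2306.12803.

\bibitem{front} C.~Jansen, G.~Schollmeyer, J.~Rodemann, H.~Blocher and T.~Augustin. Statistical multicriteria benchmarking via the GSD-front. \textit{Advances in Neural Information Processing Systems} 37, 2024. arXiv:2406.03924. Our comments and numbering refer to the arXiv version of June 2024.

\bibitem{sauer} N.~Sauer. On the density of families of sets. \textit{Journal of Combinatorial Theory, Series A} 13:145--147, 1972.

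\bibitem{shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \textit{Pacific Journal of Mathematics} 41:247--261, 1972.

\bibitem{vapnik} V.~N. Vapnik. \textit{The Nature of Statistical Learning Theory}. Second edition, Springer, 1999.

\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \textit{Theory of Probability and Its Applications} 16:264--280, 1971.

\bibitem{vershynin} R.~Vershynin. A simple decoupling inequality in probability theory. Expository note, \url{https://www.math.uci.edu/~rvershyn/papers/decoupling-simple.pdf}.

\end{thebibliography}

\end{document}
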